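# Worst-Case Risk of the Generalized Ridge Estimator in Sparse Linear Regression with Correlated Explanatory Variables after Optimizing Ridge Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

For orthogonal explanatory variables, the generalized ridge (GR) estimator optimized by a model selection criterion (MSC) is known to be an adaptive-Lasso estimator. We ask whether it remains as accurate for sparse coefficients when the variables are correlated. Consider a Gaussian linear model with $k$ linearly independent variables, at least $\log k$ residual degrees of freedom, at most $s\ge2$ nonzero coefficients, and a correlation matrix whose eigenvalues are at least $\phi$. Among all criteria that increase with the residual sum of squares and the degrees of freedom, the smallest worst-case prediction risk of the optimized GR estimator has exact order
$$
\sigma^2\psi\Big(s\sqrt{1+s(1-\phi)/\phi}\Big),
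$$
where $\psi(t)=t\log(ek/t)$ for $t\le k$ and $\psi(t)=k$ otherwise. For $\phi=1/2$, the GR estimator thus pays for $s^{3/2}$ variables, whereas the adaptive-Lasso pays for $s$. When the gap exceeds an absolute constant, the lower bound holds even for a criterion chosen with knowledge of the true coefficients. We also show that keeping a fixed positive fraction of the ridge penalty in a suitable criterion restores the minimax order $\sigma^2\psi(s)$ for every design of full column rank.

**Key words:** Adaptive-Lasso, $C_p$ criterion, Degrees of freedom, Generalized ridge regression, Minimax rate, Model selection criterion, Multicollinearity, Sparsity.

## 1. Introduction

Consider the linear regression model $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_k)$ is a nonstochastic $n\times k$ matrix. The intercept has been removed by centering, so $\boldsymbol y$ and the $\boldsymbol x_j$ lie in the $(n-1)$-dimensional space orthogonal to the vector of ones. On that space, $\boldsymbol\varepsilon$ is normal with mean zero and covariance $\sigma^2\boldsymbol I$, with $\sigma^2$ unknown. Throughout, we assume
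$$
\operatorname{rank}(\boldsymbol X)=k\ge2,\qquad n-k-1\ge\log k. \tag{1.1}
$$
Let $\hat{\boldsymbol\beta}^{\rm LS}$ be the least-squares estimator, and let $\hat\sigma^2=\|\boldsymbol y-\boldsymbol X\hat{\boldsymbol\beta}^{\rm LS}\|^2/(n-k-1)$.

The generalized ridge estimator (GRE) $\hat{\boldsymbol\beta}_{\boldsymbol\theta}$ of Hoerl & Kennard (1970) and the adaptive-Lasso estimator (ALE) $\hat{\boldsymbol\beta}^{\rm AL}_\lambda$ of Zou (2006) minimize, respectively,
$$
\|\boldsymbol y-\boldsymbol X\boldsymbol b\|^2+\sum_{j=1}^k\theta_jb_j^2,
\qquad
\|\boldsymbol y-\boldsymbol X\boldsymbol b\|^2+2\lambda\sum_{j=1}^k\frac{|b_j|}{|\hat\beta^{\rm LS}_j|}.
$$
Here $\boldsymbol\theta\in[0,\infty]^k$. The value $\theta_j=\infty$ forces $b_j=0$ and contributes nothing to the penalty. Let $\boldsymbol H_{\boldsymbol\theta}$ be the hat matrix of the GRE, and put
$$
{\rm RSS}(\boldsymbol\theta)=\|\boldsymbol y-\boldsymbol H_{\boldsymbol\theta}\boldsymbol y\|^2,\qquad
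u(\boldsymbol\theta)=\operatorname{tr}\boldsymbol H_{\boldsymbol\theta},\qquad
L(\boldsymbol\theta)=\|\boldsymbol X(\hat{\boldsymbol\beta}_{\boldsymbol\theta}-\boldsymbol\beta)\|^2 .
$$
The degrees of freedom are $1+u(\boldsymbol\theta)$. A model selection criterion (MSC), such as the generalized $C_p$ ($GC_p$), GCV or GIC, is an increasing function of ${\rm RSS}$ and $u$. The ridge parameters are optimized by minimizing it.

Building on Yanagihara (2018), Ohishi, Yanagihara & Kawano (2019) proved that the optimized GRE and ALE coincide when $\boldsymbol X'\boldsymbol X$ is diagonal. They suggested looking for a relation between the two for general $\boldsymbol X$. Their theorem shows that a quadratic penalty can acquire the statistical benefits of sparsity from the optimization alone. We ask how much of this benefit survives correlation, if the criterion is chosen as well as possible.

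To state the answer, let $\mathcal M(s,\phi)$, for an integer $1\le s\le k$ and $0<\phi\le1$, be the set of triples $(\boldsymbol X,\boldsymbol\beta,\sigma)$ such that $\boldsymbol\beta$ has at most $s$ nonzero elements and every eigenvalue of the correlation matrix of $\boldsymbol X$ is at least $\phi$. The orthogonal case is $\phi=1$. Define
$$
\psi(t)=\begin{cases}t\log(ek/t)&(0\le t\le k)\\ k&(t>k)\end{cases},
\qquad
\tau=\sqrt{1+\frac{s(1-\phi)}{\phi}} . \tag{1.2}
$$
The function $\psi$ is concave and nondecreasing with $\psi(0)=0$. Hence it is subadditive, and $\psi(at)\le a\psi(t)$ for $a\ge1$.

The benchmark is $\sigma^2\psi(s)$. Under an orthonormal design, every estimator has prediction risk at least an absolute constant times $\sigma^2\psi(s)$ at some $s$-sparse vector. Penalized subset selection attains this order for every design (Birgé & Massart, 2001; see also Verzelen, 2012).

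Earlier results might suggest that the optimized GRE does equally well. For an ordered family, such as ordinary ridge regression, the parameter can be tuned at little cost for any design (Kneip, 1994; Bellec & Yang, 2019). For an orthogonal basis, Peng (2025) obtained optimal rates for $C_p$-type averaging over all subsets, which in that case ranges over the same fits as the GRE. The Lasso attains $\sigma^2s\log k$ when $\phi$ is bounded away from zero (Bickel *et al.*, 2009). It is itself a GRE whose parameters are chosen by another rule (Grandvalet & Canu, 1998). Its failure for every value of the tuning parameter, shown by Pathak & Ma (2024), concerns ill-conditioned designs. We know of no earlier determination of the risk of the MSC-optimized GRE over sparse vectors under correlation.

In this paper, we show that the best worst-case risk of the optimized GRE on $\mathcal M(s,\phi)$, $s\ge2$, has order $\sigma^2\psi(\tau s)$. The $GC_p$ criterion attains this order, and no MSC improves it. The lower bound uses a design whose Gram matrix is the identity plus a matrix of rank one. For $\phi=1/2$, where all variance inflation factors are at most 2, the order is $\sigma^2\psi(s^{3/2})$, while the ALE attains $\sigma^2\psi(s)$.

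Section 2 gives upper bounds for the two estimators. Section 3 gives the lower bound for all MSCs and the exact order. Section 4 presents a modified criterion that removes the factor $\tau$. Proofs are collected in the Appendix.

## 2. Risks of the Two Estimators Associated with the $GC_p$-Minimization Method

We begin with the $GC_p$-minimization method, which minimizes
$$
{\rm RSS}(\boldsymbol\theta)+\alpha\hat\sigma^2u(\boldsymbol\theta),\qquad \alpha>0. \tag{2.1}
$$
For $I\subset\{1,\dots,k\}$, let $\boldsymbol X_I$ consist of the columns indexed by $I$, and let $\boldsymbol P_I$ be the orthogonal projection onto their span. With $A=\{j:\theta_j<\infty\}$ and $\boldsymbol\Theta_A=\operatorname{diag}(\theta_j:j\in A)$, we have
$$
\boldsymbol H_{\boldsymbol\theta}=\boldsymbol X_A(\boldsymbol X_A'\boldsymbol X_A+\boldsymbol\Theta_A)^{-1}\boldsymbol X_A'. \tag{2.2}
$$
The GRE is the unique vector supported on $A$ that satisfies
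$$
\boldsymbol x_j'(\boldsymbol y-\boldsymbol X\hat{\boldsymbol\beta}_{\boldsymbol\theta})=\theta_j\hat\beta_{\boldsymbol\theta,j}\qquad(j\in A). \tag{2.3}
$$
Since $\boldsymbol X$ has full column rank, $\boldsymbol H_{\boldsymbol\theta}$ is continuous on the compact set $[0,\infty]^k$. Thus (2.1) has a global minimizer. All results apply to any measurable choice of global minimizer.

The first lemma bounds the noise passed by all hat matrices at once. It combines the representation of a GRE as an average of subset regressions, due to Leamer & Chamberlain (1976), with the usual union bound of model selection (the proof is given in Appendix A.1).

**Lemma 1.** *Let $\sigma=1$ and $W=\max_I\{\|\boldsymbol P_I\boldsymbol\varepsilon\|^2-20\psi(|I|)\}$, where $I=\emptyset$ is allowed. Then $W\ge0$, $\Pr(W>x)\le e^{-x/4}/30$ for $x\ge0$, and*
$$
\boldsymbol\varepsilon'\boldsymbol H_{\boldsymbol\theta}\boldsymbol\varepsilon\le20\psi(u(\boldsymbol\theta))+W\qquad\text{for all }\boldsymbol\theta .
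$$

This lemma alone does not control the GRE, because the optimization can also align the bias with the noise. Let $S$ be the support of $\boldsymbol\beta$. The extent of this alignment is governed by
$$
\chi_S=\max_{\boldsymbol c\ne\boldsymbol0}\frac{\|\boldsymbol X_S\boldsymbol c_S\|}{\|\boldsymbol X\boldsymbol c\|},
\qquad\text{which satisfies}\qquad
\chi_S^2\le\frac{\lambda_{\max}(\boldsymbol X_S'\boldsymbol X_S)}{\lambda_{\min}(\boldsymbol X'\boldsymbol X)} . \tag{2.4}
$$
The quantity $\chi_S$ does not change when columns are rescaled. On $\mathcal M(s,\phi)$, with columns of unit length, $\boldsymbol X_S'\boldsymbol X_S$ has trace $|S|$ and eigenvalues at least $\phi$. Its largest eigenvalue is therefore at most $s-(s-1)\phi$, and so
$$
\chi_S\le\tau\qquad\text{on }\mathcal M(s,\phi). \tag{2.5}
$$

Put
$$
T(\boldsymbol\theta)=\boldsymbol\varepsilon'\boldsymbol X(\hat{\boldsymbol\beta}_{\boldsymbol\theta}-\boldsymbol\beta),\qquad
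\Pi(\boldsymbol\theta)=\sum_{j\notin S}\theta_j\hat\beta_{\boldsymbol\theta,j}^2 .
$$
Then
$$
{\rm RSS}(\boldsymbol\theta)=\|\boldsymbol\varepsilon\|^2-2T(\boldsymbol\theta)+L(\boldsymbol\theta). \tag{2.6}
$$
The next lemma is used for both the upper and the lower bound (the proof is given in Appendix A.2).

**Lemma 2.** *Let $\sigma=1$, $|S|\le s$ and $t\ge1$. For any $\boldsymbol\theta$, put $N=20\psi(s+tu(\boldsymbol\theta))+W$. Then*
$$
T^2\le N(L+\Pi/t). \tag{2.7}
$$
*If also $t\ge\chi_S$, then*
$$
T\le N/t+\sqrt{2NL}+N^{3/4}L^{1/4}. \tag{2.8}
$$

These lemmas give the following bound (the proof is given in Appendix A.3).

**Theorem 1.** *Assume (1.1). Let $|S|\le s$, $1\le s\le k$, $t\ge\max\{1,\chi_S\}$ and $\alpha\ge5000\,\psi(ts)/s$. If $\hat{\boldsymbol\theta}$ minimizes (2.1), then*
$$
{\rm E}[L(\hat{\boldsymbol\theta})]\le3\alpha s\sigma^2 .
$$
*In particular, $\alpha=5000\,\psi(\tau s)/s$ gives a risk of at most $15000\,\sigma^2\psi(\tau s)$ on $\mathcal M(s,\phi)$.*

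For orthogonal variables, the GRE optimized by (2.1) is the ALE with $\lambda=\alpha\hat\sigma^2/2$. We keep this value of $\lambda$ for general $\boldsymbol X$. Prediction bounds for the adaptive-Lasso are well known in related settings (van de Geer *et al.*, 2011). The following version is the one needed for the comparison (the proof is given in Appendix A.4).

**Theorem 2.** *Assume (1.1). Let $\lambda=\alpha\hat\sigma^2/2$ with $\alpha\ge200\,\phi^{-1/2}\log(ek/s)$. Then, on $\mathcal M(s,\phi)$,*
$$
{\rm E}\|\boldsymbol X(\hat{\boldsymbol\beta}^{\rm AL}_\lambda-\boldsymbol\beta)\|^2\le(2\alpha+22/\phi)\,s\sigma^2 .
$$

For fixed $\phi<1$, Theorem 2 gives the order $\psi(s)$, while Theorem 1 gives only $\psi(s^{3/2})$. The next section shows that this gap is real.

## 3. Exact Order of the Risk under the MSC-Minimization Method

We now allow any criterion. The following class contains that of Ohishi *et al.* (2019).

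**Definition 1.** *An MSC is a function $f({\rm RSS}(\boldsymbol\theta),u(\boldsymbol\theta))$, where $f$ is strictly increasing in its first argument and nondecreasing in its second. The function $f$ may depend on $\boldsymbol y$, $\boldsymbol X$, $s$ and $\phi$. A vector $\boldsymbol\theta$ is efficient if no $\boldsymbol\theta^*$ satisfies both $u(\boldsymbol\theta^*)\le u(\boldsymbol\theta)$ and ${\rm RSS}(\boldsymbol\theta^*)<{\rm RSS}(\boldsymbol\theta)$.*

Every minimizer of an MSC is efficient. For orthogonal variables, the efficient vectors trace out the solution path of the ALE. We construct a model in which all efficient vectors have a large loss.

Let $s\ge2$ and $\sigma=1$. Put
$$
\xi=\tfrac12\min\{\tau,k/s\},\qquad p=\lfloor s/2\rfloor,\qquad q=s-p,
$$
and suppose that $\xi\ge2^{29}$. Let $K$ be the largest integer with $32\cdot4^K\le k$, and put $m_l=4^{K-l}$ for $l=1,\dots,K$. Call $l$ a *level* if $m_l\ge2^{13}s$.

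Choose disjoint subsets $S_1$, $S_2$ and $J_l$ of $\{1,\dots,k\}$, with one $J_l$ for each level, such that
$$
|S_1|=p,\qquad|S_2|=q,\qquad|J_l|=2^{l+4}m_l .
$$
This is possible because $\sum_l|J_l|\le16\cdot4^K\le k/2\le k-s$. By (1.1), there are centered orthonormal vectors $\boldsymbol e_0,\boldsymbol e_1,\dots,\boldsymbol e_k$. Define
$$
\boldsymbol x_j=\boldsymbol e_j+\rho_j\boldsymbol e_0,\qquad
\rho_j=\begin{cases}\xi/\sqrt p&(j\in S_1)\\ \xi/\sqrt{m_l}&(j\in J_l)\\0&(\text{otherwise})\end{cases},\qquad
\beta_j=\begin{cases}B&(j\in S_1)\\ a&(j\in S_2)\\0&(\text{otherwise})\end{cases}, \tag{3.1}
$$
where $B=45\xi\sqrt k$ and $a>0$ is given by $qa^2=2^{-20}\psi(\xi s)$.

The Gram matrix is $\boldsymbol I_k+\boldsymbol\rho\boldsymbol\rho'$. Since $p\ge s/3$ and $\xi^2\le\tau^2/4\le(\tau^2-1)/3$, we have $\rho_j^2\le\xi^2/p\le(1-\phi)/\phi$ for all $j$. The eigenvalues of the correlation matrix are at least $\min_j(1+\rho_j^2)^{-1}\ge\phi$. Hence the model belongs to $\mathcal M(s,\phi)$.

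The construction works as follows. Very small ridge parameters on the large coefficients in $S_1$ can leave a substantial residual in the direction $\boldsymbol e_0$. This residual is correlated with every variable in $J_l$. By (2.3), such a variable can then receive a coefficient as large as the noise although its ridge parameter is of order $\xi$. It costs only about $1/\xi$ degrees of freedom. One degree of freedom therefore fits about $\xi$ selected noise components, as the next lemma shows (the proof is given in Appendix A.5). We write $\varepsilon_j=\boldsymbol e_j'\boldsymbol\varepsilon$.

**Lemma 3.** *In the model (3.1), there is an event $\Omega$ with $\Pr(\Omega)\ge0.9$ on which $W=0$, $\varepsilon_0^2+\sum_{j\in S}\varepsilon_j^2\le30s$, and the following holds. For every real $v\ge s/8$, there is a $\boldsymbol\theta^*$ such that*
$$
u(\boldsymbol\theta^*)\le p+v,\qquad{\rm RSS}(\boldsymbol\theta^*)\le\|\boldsymbol\varepsilon\|^2-2^{-16}\psi(\xi v).
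$$

An accurate fit must spend degrees of freedom on $S_2$. Lemma 3 shows that they would reduce the RSS more if they were spent on noise. This leads to the lower bound (the proof is given in Appendix A.6).

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Assume (1.1), $s\ge2$ and $\min\{\tau,k/s\}\ge C_0$. Then, in the model (3.1):*

*(i) With probability at least $0.9$, every efficient $\boldsymbol\theta$ satisfies $L(\boldsymbol\theta)\ge c\,\sigma^2\psi(\tau s)$.*

*(ii) If $\alpha\le c\min\{\tau,k/s\}$, then with probability at least $0.8$, every minimizer $\hat{\boldsymbol\theta}$ of (2.1) satisfies $L(\hat{\boldsymbol\theta})\ge c\,\sigma^2k$.*

Part (i) concerns all efficient vectors on a single event. It therefore applies even if the criterion is chosen by someone who knows $\boldsymbol\beta$.

Part (ii) shows how far the two estimators can separate under a logarithmic penalty. Take $\phi=1/2$, $\alpha=300\log(ek)$ and $s=\lceil C\log^2k\rceil$, with $C$ a sufficiently large constant. For large $k$, the GRE in the model (3.1) has risk at least of order $\sigma^2k$, which is the order for least squares. By Theorem 2, the ALE with the same $\alpha$ has risk $O(\sigma^2\log^3k)$. For orthogonal variables, these two estimators are identical.

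We can now state the main result.

**Theorem 4.** *Assume (1.1). There are absolute constants $c,C>0$ such that, for all $2\le s\le k$ and $0<\phi\le1$,*
$$
c\,\psi(\tau s)\le\inf_{\hat{\boldsymbol\theta}}\ \sup_{\mathcal M(s,\phi)}\frac{{\rm E}[L(\hat{\boldsymbol\theta})]}{\sigma^2}\le C\,\psi(\tau s),
$$
*where the infimum is over all rules $\hat{\boldsymbol\theta}$ that minimize an MSC.*

The upper bound is Theorem 1. If $\min\{\tau,k/s\}\ge C_0$, the lower bound follows from Theorem 3(i). Otherwise $\psi(\tau s)\le C_0\psi(s)$, and it follows from the lower bound for orthonormal designs stated in Section 1.

With $x=\min\{\tau,k/s\}$, the ratio $\psi(\tau s)/\psi(s)$ lies between $x/(1+\log x)$ and $x$. Consequently, along a sequence with $s\ge2$ and $s/k\to0$, some MSC makes the GRE attain the minimax order on $\mathcal M(s,\phi)$ if and only if $s(1-\phi)/\phi$ stays bounded.

## 4. A Modified Criterion for General Explanatory Variables

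The vectors $\boldsymbol\theta^*$ in Lemma 3 have a large ridge penalty $\sum_j\theta_j\hat\beta_{\boldsymbol\theta,j}^2$, which no MSC takes into account. For $0<\omega\le1$, we therefore consider the criterion
$$
{\rm RSS}(\boldsymbol\theta)+\omega\sum_{j=1}^k\theta_j\hat\beta_{\boldsymbol\theta,j}^2+5000\,\hat\sigma^2\psi\big(u(\boldsymbol\theta)/\omega\big). \tag{4.1}
$$
By (2.3), the sum equals $\boldsymbol y'(\boldsymbol H_{\boldsymbol\theta}-\boldsymbol H_{\boldsymbol\theta}^2)\boldsymbol y$, so (4.1) is continuous and has a minimizer. The criterion requires no knowledge of $s$, $\phi$ or $\sigma^2$. Its risk is bounded as follows (the proof is given in Appendix A.3).

**Theorem 5.** *Assume (1.1), and let $\hat{\boldsymbol\theta}$ minimize (4.1). For every $1\le s\le k$ and every $\boldsymbol\beta$ with at most $s$ nonzero elements,*
$$
{\rm E}[L(\hat{\boldsymbol\theta})]\le15000\,\sigma^2\psi(s/\omega).
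$$

Thus any fixed $\omega>0$ gives the minimax order, with no condition on the correlations. When $\omega=1$, the first two terms of (4.1) add up to $\boldsymbol y'(\boldsymbol I-\boldsymbol H_{\boldsymbol\theta})\boldsymbol y$, and the criterion is concave in $\boldsymbol H_{\boldsymbol\theta}$. By (A.1) below, its minimum is then attained at a projection $\boldsymbol P_I$. This endpoint is penalized subset selection, for which the order is classical.

## 5. Conclusion

We determined the order of the best worst-case prediction risk of a GRE optimized through its RSS and degrees of freedom. Under (1.1) and for $s\ge2$, correlation multiplies the effective number of nonzero coefficients by $\tau=\{1+s(1-\phi)/\phi\}^{1/2}$. For fixed $\phi<1$, this factor grows like $\sqrt s$, and the ALE does not incur it. So the equivalence for orthogonal variables does not extend to $\mathcal M(s,\phi)$ even at the level of rates. The cause lies in the criterion, since (4.1) selects a rate-optimal estimator from the same family.

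The constants are large and have not been optimized, so the results concern orders of magnitude. They apply to global minimizers. Criteria that are not functions of the RSS and the degrees of freedom, such as leave-one-out cross-validation and the marginal likelihood, are outside the scope of the lower bound.

## Appendix

By rescaling, we take $\sigma=1$ throughout. The variable $\hat\sigma^2$ has mean 1 and is independent of $\boldsymbol X'\boldsymbol\varepsilon$. A chi-square variable with $\nu$ degrees of freedom falls below $x\nu$, for $0<x<1$, with probability at most $(xe^{1-x})^{\nu/2}$. Hence (1.1) gives
$$
\Pr(\hat\sigma^2<e^{-3})\le e^{-(n-k-1)}\le1/k. \tag{A.0}
$$

### A.1. Proof of Lemma 1

For $|I|=m\ge1$, we have ${\rm E}\exp(\|\boldsymbol P_I\boldsymbol\varepsilon\|^2/4)=2^{m/2}$. Also $\binom km\le e^{\psi(m)}$ and $\psi(m)\ge m$. Therefore
$$
\Pr(W>x)\le\sum_{m=1}^ke^{\psi(m)}2^{m/2}e^{-5\psi(m)-x/4}\le e^{-x/4}\sum_{m\ge1}e^{-7m/2}\le\frac{e^{-x/4}}{30}.
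$$

Fix all ridge parameters except $\theta_j$. Applying the Sherman–Morrison formula to (2.2) gives
$$
\boldsymbol H_{\boldsymbol\theta}=\boldsymbol H_{\boldsymbol\theta}\big|_{\theta_j=0}-\frac{\theta_j}{1+\gamma\theta_j}\boldsymbol z\boldsymbol z',
$$
where $\gamma>0$ and $\boldsymbol z$ do not depend on $\theta_j$. So $\boldsymbol H_{\boldsymbol\theta}$ lies on the segment joining its values at $\theta_j=0$ and $\theta_j=\infty$. Applying this to each coordinate in turn, we obtain
$$
\boldsymbol H_{\boldsymbol\theta}=\sum_I\pi_I\boldsymbol P_I,\qquad\pi_I\ge0,\qquad\sum_I\pi_I=1. \tag{A.1}
$$
Taking traces gives $u(\boldsymbol\theta)=\sum_I\pi_I|I|$. By Jensen's inequality,
$$
\boldsymbol\varepsilon'\boldsymbol H_{\boldsymbol\theta}\boldsymbol\varepsilon\le\sum_I\pi_I\{20\psi(|I|)+W\}\le20\psi(u(\boldsymbol\theta))+W.\qquad\square
$$

### A.2. Proof of Lemma 2

Define $\tilde\theta_j=0$ for $j\in S$ and $\tilde\theta_j=\theta_j/t$ otherwise. Since
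$$
\boldsymbol X_A'\boldsymbol X_A+\boldsymbol\Theta_A/t\succeq(\boldsymbol X_A'\boldsymbol X_A+\boldsymbol\Theta_A)/t,
$$
we have $u(\boldsymbol\theta/t)\le tu(\boldsymbol\theta)$. Changing one parameter changes the hat matrix by a matrix of rank at most one, as shown in A.1. All hat matrices lie between $\boldsymbol O$ and $\boldsymbol I$, so the trace changes by at most 1. Hence $u(\tilde{\boldsymbol\theta})\le s+tu(\boldsymbol\theta)$, and Lemma 1 gives $\boldsymbol\varepsilon'\boldsymbol H_{\tilde{\boldsymbol\theta}}\boldsymbol\varepsilon\le N$.

The vector $\boldsymbol c=\hat{\boldsymbol\beta}_{\boldsymbol\theta}-\boldsymbol\beta$ is supported on $D=\{j:\tilde\theta_j<\infty\}$. Put $\boldsymbol M=\boldsymbol X_D'\boldsymbol X_D+\tilde{\boldsymbol\Theta}_D$. The Cauchy–Schwarz inequality gives
$$
T^2\le(\boldsymbol\varepsilon'\boldsymbol X_D\boldsymbol M^{-1}\boldsymbol X_D'\boldsymbol\varepsilon)(\boldsymbol c_D'\boldsymbol M\boldsymbol c_D)\le N(L+\Pi/t),
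$$
which is (2.7).

Now let $t\ge\chi_S$, and let $\boldsymbol r=\boldsymbol\varepsilon-\boldsymbol X\boldsymbol c$ be the residual. By (2.3),
$$
\Pi=\sum_{j\notin S}c_j\boldsymbol x_j'\boldsymbol r=T-L-\boldsymbol r'\boldsymbol X_S\boldsymbol c_S .
$$
We have $\|\boldsymbol X_S\boldsymbol c_S\|\le t\sqrt L$ and $\|\boldsymbol P_S\boldsymbol r\|\le\|\boldsymbol P_S\boldsymbol\varepsilon\|+\sqrt L\le\sqrt N+\sqrt L$. Thus $\Pi\le T+t(\sqrt{NL}+L)$. Substituting into (2.7) yields
$$
T^2\le(N/t)T+2NL+N^{3/2}L^{1/2}.
$$
For $x,z\ge0$, the inequality $T^2\le xT+z$ implies $T\le x+\sqrt z$. This proves (2.8). $\square$

### A.3. Proofs of Theorems 1 and 5

For Theorem 1, put $\omega=0$ and ${\rm pen}(u)=\alpha u$. For Theorem 5, put $t=1/\omega$ and ${\rm pen}(u)=5000\psi(tu)$. In both cases, pen is nonnegative and nondecreasing, and
$$
{\rm pen}(u)\ge5000\,\psi(tu)\qquad(u\ge s). \tag{A.2}
$$
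In the first case, this follows from $\psi(tu)\le(u/s)\psi(ts)$.

Evaluate $L,T,\Pi,N$ and $u$ at $\hat{\boldsymbol\theta}$. Compare $\hat{\boldsymbol\theta}$ with the vector that is $0$ on $S$ and $\infty$ elsewhere. The latter has RSS at most $\|\boldsymbol\varepsilon\|^2$, zero ridge penalty and trace $|S|\le s$. By (2.6),
$$
L-2T+\omega\Pi+\hat\sigma^2{\rm pen}(u)\le\hat\sigma^2{\rm pen}(s). \tag{A.3}
$$

In both cases,
$$
2T\le L/2+\omega\Pi+12N. \tag{A.4}
$$
For Theorem 5, (2.7) gives $2T\le2N+(L+\omega\Pi)/2$. For Theorem 1, use (2.8) together with $2\sqrt{2NL}\le L/4+8N$ and $2N^{3/4}L^{1/4}\le L/4+2N$.

From (A.3), (A.4) and the subadditivity of $\psi$,
$$
L/2\le\hat\sigma^2{\rm pen}(s)+240\psi(s)+12W+\{240\psi(tu)-\hat\sigma^2{\rm pen}(u)\}.
$$
The term in braces is at most $240\psi(ts)$ if $u\le s$. If $u>s$ and $\hat\sigma^2\ge e^{-3}$, it is nonpositive by (A.2), since $5000e^{-3}>240$. It is always at most $240k$. Using (A.0), ${\rm E}[W]\le2/15$ and $\psi(ts)\ge1$, we obtain
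$$
{\rm E}[L]/2\le{\rm pen}(s)+480\psi(ts)+242\le\tfrac32\,{\rm pen}(s).
$$
Thus ${\rm E}[L]\le3\,{\rm pen}(s)$. The last assertion of Theorem 1 follows from (2.5). $\square$

### A.4. Proof of Theorem 2

The fitted values of the ALE do not change when columns are rescaled. We may therefore assume that $\boldsymbol G=\boldsymbol X'\boldsymbol X$ is the correlation matrix. Put
$$
\boldsymbol c=\hat{\boldsymbol\beta}^{\rm AL}_\lambda-\boldsymbol\beta,\qquad L=\|\boldsymbol X\boldsymbol c\|^2,\qquad\boldsymbol\delta=\boldsymbol X_S(\hat{\boldsymbol\beta}^{\rm LS}-\boldsymbol\beta)_S .
$$
Then ${\rm E}\|\boldsymbol\delta\|^2=\operatorname{tr}\{\boldsymbol G_{SS}(\boldsymbol G^{-1})_{SS}\}\le s/\phi$ and ${\rm E}[\boldsymbol\varepsilon'\boldsymbol\delta]=|S|\ge0$.

Let $z_j=|\boldsymbol x_j'\boldsymbol\varepsilon|$ for $j\in S$, and let $z_j=(|\boldsymbol x_j'\boldsymbol\varepsilon|-\lambda/|\hat\beta_j^{\rm LS}|)_+$ otherwise. Compare the ALE with the vector that equals $\hat{\boldsymbol\beta}^{\rm LS}$ on $S$ and zero elsewhere. This gives
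$$
L\le2\sum_jz_j|c_j|+\|\boldsymbol\delta\|^2-2\boldsymbol\varepsilon'\boldsymbol\delta+2\lambda s .
$$
Since $\|\boldsymbol c\|^2\le L/\phi$, the first term is at most $L/2+2\|\boldsymbol z\|^2/\phi$. Hence
$$
{\rm E}[L]\le4\,{\rm E}\|\boldsymbol z\|^2/\phi+2s/\phi+2\alpha s. \tag{A.5}
$$

For $j\notin S$, the variables $\boldsymbol x_j'\boldsymbol\varepsilon$ and $\sqrt\phi\,\hat\beta_j^{\rm LS}$ are centered normal with variance at most 1, and the pair is independent of $\lambda$. If $z_j>0$, one of their squares exceeds $\lambda\sqrt\phi$. Given $\lambda$, this has probability at most $2e^{-\lambda\sqrt\phi/2}$. The Cauchy–Schwarz inequality then gives
$$
{\rm E}[z_j^2\mid\lambda]\le\sqrt6\,e^{-\lambda\sqrt\phi/4}.
$$
When $\hat\sigma^2\ge e^{-3}$, we have $\lambda\sqrt\phi/4\ge\log(ek/s)$. By (A.0), ${\rm E}\|\boldsymbol z\|^2\le s+\sqrt6(s/e+1)\le5s$. Substituting into (A.5) completes the proof. $\square$

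### A.5. Proof of Lemma 3

**The event.** Let $\Omega$ be the event that $W=0$, that $\varepsilon_0^2+\sum_{j\in S}\varepsilon_j^2\le30s$, and that each $J_l$ contains at least $m_l$ indices with $\varepsilon_j\ge\sqrt l$. The first condition fails with probability at most $1/30$, by Lemma 1. The second fails with probability at most $1/20$, by Markov's inequality.

The standard lower bound for the normal tail gives
$$
\Pr(\varepsilon_j\ge\sqrt l)\ge\frac{e^{-l/2}}{2\sqrt{2\pi l}}\ge2^{-l-3}.
$$
The number of such indices in $J_l$ is thus binomial with mean at least $2m_l$. By Chebyshev's inequality, it is below $m_l$ with probability at most $2/m_l$. These probabilities sum to less than $0.001$ over the levels. Hence $\Pr(\Omega)\ge0.9$. We work on $\Omega$ from now on.

**Choice of a level.** Fix $v\ge s/8$ and write $\Psi=\psi(\xi v)$. Let $l$ be the smallest index in $\{1,\dots,K\}$ with $m_l\le\xi v/4$, and write $m=m_l$. Such an index exists because $m_K=1$. If $l=1$, then $m>k/512$. Otherwise $m>\xi v/16$. In either case,
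$$
m\ge\min\{\xi v,k\}/512\ge\xi s/4096\ge2^{13}s,
$$
so $l$ is a level. Since $k/m<128\cdot4^l$, we have $\psi(m)\le8lm$, and hence
$$
\Psi\le512\,\psi(m)\le2^{12}\,lm. \tag{A.6}
$$

Put $b=\sqrt l/8$ and $g=b\sqrt m$. Then $\sqrt{30s}\le g/2$ and $g\le\sqrt k$. Also put $V=qa^2$. Since $\xi s\le\psi(\xi s)\le8\Psi$, we have
$$
\sqrt{30s}\le\sqrt V/4,\qquad V\le2^{-17}\Psi. \tag{A.7}
$$

**Construction of $\boldsymbol\theta^*$.** Choose $M\subset J_l$ with $|M|=m$ and $\varepsilon_j\ge\sqrt l$ on $M$. Let $\bar\varepsilon$ be the mean of the $\varepsilon_j$ over $S_1$, and put $d=g(1+1/\xi)/\sqrt p$. Define
$$
b_j^*=\begin{cases}B+\varepsilon_j-\bar\varepsilon-d&(j\in S_1)\\ b&(j\in M)\\0&(\text{otherwise}).\end{cases}
$$
On $S_1$, we have $b_j^*\ge B-3\sqrt k>0$. The residual $\boldsymbol r=\boldsymbol y-\boldsymbol X\boldsymbol b^*$ has the following coordinates $r_j=\boldsymbol e_j'\boldsymbol r$:
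$$
r_0=\varepsilon_0+g,\qquad
r_j=\begin{cases}\bar\varepsilon+d&(j\in S_1)\\ \varepsilon_j+a&(j\in S_2)\\ \varepsilon_j-b&(j\in M).\end{cases}
$$
In all orthogonal directions, it agrees with $\boldsymbol\varepsilon$. Both $|\varepsilon_0|$ and $\sqrt p\,|\bar\varepsilon|$ are at most $g/2$. Therefore
$$
g/2\le r_0\le3g/2,\qquad0<r_j\le2g/\sqrt p\ \ (j\in S_1),\qquad r_j>0\ \ (j\in M).
$$

Set $\theta_j^*=\boldsymbol x_j'\boldsymbol r/b_j^*=(r_j+\rho_jr_0)/b_j^*>0$ on $S_1\cup M$, and $\theta_j^*=\infty$ elsewhere. By (2.3), $\hat{\boldsymbol\beta}_{\boldsymbol\theta^*}=\boldsymbol b^*$. For $j\in M$,
$$
\theta_j^*\ge\frac{\xi}{\sqrt m}\cdot\frac{g}{2b}=\frac\xi2 .
$$

**The degrees of freedom.** Replacing $\theta_j^*$ by $0$ on $S_1$ can only increase the trace. The hat matrix then becomes
$$
\boldsymbol P_{S_1}+\boldsymbol Z(\boldsymbol Z'\boldsymbol Z+\boldsymbol\Theta_M^*)^{-1}\boldsymbol Z',\qquad\boldsymbol Z=(\boldsymbol I-\boldsymbol P_{S_1})\boldsymbol X_M .
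$$
For $j\in M$, the vector $\boldsymbol x_j-(mp)^{-1/2}\sum_{i\in S_1}\boldsymbol x_i$ has no $\boldsymbol e_0$ component and has squared length $1+1/m\le2$. So each column of $\boldsymbol Z$ has squared length at most 2, and
$$
u(\boldsymbol\theta^*)\le p+\sum_{j\in M}\frac2{\theta_j^*}\le p+\frac{4m}\xi\le p+v .
$$

**The RSS.** We bound the contributions to $\|\boldsymbol r\|^2-\|\boldsymbol\varepsilon\|^2$ separately:

- The coordinate $0$ contributes at most $9g^2/4$.
- The set $S_1$ contributes at most $4g^2$.
- The set $M$ contributes at most $mb^2-2mb\sqrt l=-15g^2$.
- The set $S_2$ contributes at most $V+2\sqrt{30sV}\le2V$.

By (A.6) and (A.7),
$$
{\rm RSS}(\boldsymbol\theta^*)-\|\boldsymbol\varepsilon\|^2\le-8g^2+2V=-\frac{lm}8+2V\le-2^{-15}\Psi+2^{-16}\Psi=-2^{-16}\Psi.\qquad\square
$$

### A.6. Proof of Theorem 3

Take $C_0\ge2^{30}$, so that Lemma 3 applies, and work on $\Omega$.

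**Part (i).** Let $0<\eta\le2^{-24}$ be an absolute constant to be fixed below. Suppose that $L=L(\boldsymbol\theta)\le\eta\psi(\xi s)$. We show that $\boldsymbol\theta$ is not efficient. With $V=qa^2$ as before, we have $L\le V/16$ and $L\le k$.

We first bound $u(\boldsymbol\theta)$ from below. Put $h_j=1/(1+\theta_j)$. Since $\boldsymbol X'\boldsymbol X\succeq\boldsymbol I_k$, we have $\|\hat{\boldsymbol\beta}_{\boldsymbol\theta}-\boldsymbol\beta\|^2\le L$ and
$$
u(\boldsymbol\theta)=\sum_{j\in A}\Big[1-\theta_j\{(\boldsymbol X_A'\boldsymbol X_A+\boldsymbol\Theta_A)^{-1}\}_{jj}\Big]\ge\sum_{j=1}^kh_j. \tag{A.8}
$$

Let $j\in S_1$. Then $\hat\beta_{\boldsymbol\theta,j}\ge B-\sqrt k\ge44\xi\sqrt k$, so $\theta_j$ is finite. Because $W=0$, the projection of $\boldsymbol\varepsilon$ onto the column space of $\boldsymbol X$ has squared length at most $20k$. Hence
$$
|\boldsymbol x_j'(\boldsymbol y-\boldsymbol X\hat{\boldsymbol\beta}_{\boldsymbol\theta})|\le2\xi(\sqrt{20k}+\sqrt k)\le11\xi\sqrt k .
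$$
By (2.3), $\theta_j\le1/4$. Thus $\sum_{j\in S_1}h_j\ge3p/4\ge p-s/8$.

For $j\in S_2$, the column $\boldsymbol x_j=\boldsymbol e_j$ is orthogonal to all the others. So $\hat\beta_{\boldsymbol\theta,j}=h_j(a+\varepsilon_j)$, that is,
$$
a(1-h_j)=h_j\varepsilon_j-(\hat\beta_{\boldsymbol\theta,j}-a).
$$
By the triangle inequality and (A.7),
$$
a\Big\{\sum_{j\in S_2}(1-h_j)^2\Big\}^{1/2}\le\sqrt{30s}+\sqrt L\le\frac{\sqrt V}2=\frac{a\sqrt q}2 .
$$
It follows that $\sum_{j\in S_2}h_j\ge q/2\ge s/4$. By (A.8),
$$
v:=u(\boldsymbol\theta)-p\ge s/8 .
$$

Next we bound ${\rm RSS}(\boldsymbol\theta)$ from below. By (2.4), $\chi_S\le\sqrt{1+\xi^2}\le2\xi$, so Lemma 2 applies with $t=2\xi$. Write $\Psi=\psi(\xi v)$. Since $s\le8v$ and $u(\boldsymbol\theta)\le5v$,
$$
N\le20\psi(18\xi v)\le360\Psi,\qquad L\le8\eta\Psi .
$$
Inequality (2.8) gives $2T\le C_1(\xi^{-1}+\eta^{1/4})\Psi$ for an absolute constant $C_1$. Fix $\eta$ small enough and $C_0$ large enough that $C_1(\xi^{-1}+\eta^{1/4})<2^{-16}$. Then (2.6) yields
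$$
{\rm RSS}(\boldsymbol\theta)>\|\boldsymbol\varepsilon\|^2-2^{-16}\Psi .
$$

The vector $\boldsymbol\theta^*$ of Lemma 3 has a strictly smaller RSS, and $u(\boldsymbol\theta^*)\le p+v=u(\boldsymbol\theta)$. Hence $\boldsymbol\theta$ is not efficient. Every efficient vector therefore has loss greater than $\eta\psi(\xi s)\ge\eta\psi(\tau s)/2$.

**Part (ii).** Suppose that $\alpha\le2^{-22}\xi$. By Markov's inequality, the event $\Omega\cap\{\hat\sigma^2\le10\}$ has probability at least $0.8$. On this event, apply Lemma 3 with $v=k/\xi\ge2s$. It gives a $\boldsymbol\theta^*$ with
$$
u(\boldsymbol\theta^*)\le2k/\xi,\qquad{\rm RSS}(\boldsymbol\theta^*)\le\|\boldsymbol\varepsilon\|^2-2^{-16}k .
$$
Any minimizer $\hat{\boldsymbol\theta}$ of (2.1) then satisfies
$$
{\rm RSS}(\hat{\boldsymbol\theta})\le\|\boldsymbol\varepsilon\|^2-2^{-16}k+20\alpha k/\xi\le\|\boldsymbol\varepsilon\|^2-2^{-17}k .
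$$
By (2.6), $T(\hat{\boldsymbol\theta})\ge2^{-18}k$. On the other hand, $T(\hat{\boldsymbol\theta})^2\le20kL(\hat{\boldsymbol\theta})$ because $W=0$. Hence $L(\hat{\boldsymbol\theta})\ge2^{-36}k/20$.

Taking $c=\min\{\eta/2,\,2^{-41}\}$ proves both parts. $\square$
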